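\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\G}{{\cal G}}
\newcommand{\F}{{\cal F}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{Uniform Locking and Liouville Properties of Sparse
Kuramoto-Sakaguchi Oscillator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semicontraction certifies that a phase-cohesive winding cell of the
Kuramoto-Sakaguchi model contains at most one synchronous state, for a
range of angles that widens with the algebraic connectivity and narrows
with the frustration. This paper asks whether the \emph{existence} of
that state follows the same rule. We consider families of arbitrarily
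large graphs with bounded degrees and weights bounded above and below.
A family \emph{locks uniformly} if, for every prescribed cohesiveness,
the zero winding cell contains a synchronous state whenever the spread
of the natural frequencies is below a size-independent threshold. We
prove that uniform locking requires nonzero frustration, vanishing
algebraic connectivity, and subexponential volume growth. For frustration
in $(0,\pi/2)$, we characterize it exactly by a nonlinear Liouville
property of the local limits of the family. The criterion reduces to
recurrence of all local limits for unweighted planar graphs, and to
virtual nilpotency for towers of finite quotients of a linear group.
\end{abstract}

\section{Introduction}
Coupled oscillators with different natural frequencies can settle on a
common frequency. How much heterogeneity a network tolerates before this
fails is a basic question about the Kuramoto model~\cite{Kur84} and its
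frustrated version, the Kuramoto-Sakaguchi model~\cite{Sak88}.

The partition of the state space into \emph{winding
cells}~\cite{Jaf22,Del22} organizes the synchronous states. Delabays and
Bullo~\cite{DB23} proved that the model with frustration $\varphi$ is
semicontracting on the $\gamma$-cohesive part of each cell, and has at
most one synchronous state there, whenever
\begin{align}\label{eq:gbar}
 \gamma<\bar\gamma=\arctan\frac{\lambda_2}{d_{\max}\tan\varphi}\,.
\end{align}
Here $\lambda_2$ is the algebraic connectivity and $d_{\max}$ the maximal
degree. Among large sparse networks, this condition favors expanders with
little frustration. It does not say that the cell is occupied. We
therefore ask: \emph{on which large sparse networks does the cell of the
in-phase state stay occupied under a size-independent amount of
heterogeneity, and are they the networks favored by
Eq.~\eqref{eq:gbar}?}

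Earlier work on existence is of two kinds. There are tests for a given
finite network, both without frustration~\cite{JB19,Bac26} and with
it~\cite{DB12}. There are also studies of large chains and lattices. On
these, odd couplings fail to lock random frequencies~\cite{SM88}, whereas
non-odd couplings promote locking. The latter effect was analyzed for
chains in Refs.~\cite{KE86,Ost04}, and for lattices, by simulations and
a Cole-Hopf transformation of a continuum approximation, in
Refs.~\cite{Sak88,BT05,ME21}. The idea that frustration can help is due
to those works. To our knowledge, the networks on which it suffices have
not been identified.

In this manuscript, we identify them among all families of bounded
degree, for worst-case frequencies and in the zero winding cell. The
property we study, \emph{uniform locking}, asks for a size-independent
tolerance at every cohesiveness angle. Our first contribution
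(Theorem~\ref{thm:obs}) is a set of obstructions. No family locks
uniformly without frustration, and no family of expanders or of
exponential growth locks uniformly at any frustration. On locally
tree-like regular graphs of degree at least four, the tolerance vanishes
at every angle allowed by Eq.~\eqref{eq:gbar}
(Proposition~\ref{prop:tree}).

Our second contribution (Theorem~\ref{thm:char}) is a necessary and
sufficient condition. For $\varphi\in(0,\pi/2)$, a family locks uniformly
if and only if the unforced model has no nonconstant equilibrium of small
slope on any local limit of the family. We make this criterion explicit
for planar graphs and for quotients of linear groups
(Theorem~\ref{thm:explicit}).

We first present the model (Sec.~\ref{sec:model}) and recall local limits
(Sec.~\ref{sec:limits}). The obstructions, the characterization, and its
applications are in Secs.~\ref{sec:obs}, \ref{sec:char},
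and~\ref{sec:appl} respectively.

\section{The Kuramoto-Sakaguchi model on sparse graphs}\label{sec:model}
Fix $D\geq2$. All graphs are connected and undirected, finite or
countable, with edge weights $a_{ij}\geq1$ and weighted degrees at most
$D$. A \emph{family} $\F$ is a set of finite such graphs whose number of
vertices $n$ is unbounded. The Laplacian is
$(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, and $B(o,r)$ is the closed ball for the
unweighted graph distance $\dist$. For a real function $x$ on the
vertices, we write
\begin{align*}
 \|\nabla x\|=\sup_{i\sim j}|x_i-x_j|\,,\qquad \osc x=\sup x-\inf x\,.
\end{align*}

\subsection{\bf The model and its locking margin}
For a frustration $\varphi\in[0,\pi/2)$, the model is
\begin{align}\label{eq:ks}
 \dot x_i=\omega_i-H_i(x)\,,\qquad H_i(x)=\sum_ja_{ij}h(x_i-x_j)\,,
\end{align}
where
\begin{align*}
 h(\theta)&=\sin(\theta-\varphi)+\sin\varphi\\
 &=\cos\varphi\sin\theta+\sin\varphi\,(1-\cos\theta)\,.
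\end{align*}
A state is \emph{synchronous} if $H(x)=\omega-c\one$ for some
$c\in\mathbb{R}$. Grouping terms by edges, with $\theta_{ij}=x_i-x_j$, we
have for all $\eta\in\mathbb{R}^n$
\begin{multline}\label{eq:test}
 \sum_i\eta_i^2H_i(x)=\sum_{\{i,j\}}a_{ij}
 \big[\cos\varphi\sin\theta_{ij}\,(\eta_i^2-\eta_j^2)\\
 +\sin\varphi\,(1-\cos\theta_{ij})(\eta_i^2+\eta_j^2)\big]\,.
\end{multline}

{\bf The zero winding cell.}
For $\gamma\in(0,\pi)$, the cell $\Gamma(0,\gamma)$ consists of the
states whose edge differences, reduced modulo $2\pi$, are at most
$\gamma$ in modulus and sum to zero around every
cycle~\cite{Jaf22,DB23}. Up to adding multiples of $2\pi$ to the phases,
it is the set $\{x\colon\|\nabla x\|\leq\gamma\}$.

{\bf Locking margin.}
The \emph{margin} $\delta_\G(\gamma)$ of a finite graph $\G$ is the
supremum of all $\delta$ such that $\Gamma(0,\gamma)$ contains a
synchronous state for every $\omega$ with $\osc\omega\leq\delta$. It is
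nondecreasing in $\gamma$. A family \emph{locks uniformly} if
\begin{align*}
 \delta_\F(\gamma):=\inf_{\G\in\F}\delta_\G(\gamma)>0
 \qquad\text{for every }\gamma\in(0,\pi)\,.
\end{align*}

\subsection{\bf A monotone extension}
Fix $\gamma_0\in(0,\pi/2-\varphi)$ and let
$m=\cos(\gamma_0+\varphi)>0$. Let $g$ be the $C^1$ function that equals
$h$ on $[-\gamma_0,\gamma_0]$ and is affine on each remaining half-line.
Then
\begin{align}\label{eq:g}
 m\leq g'\leq1\,,\qquad |g(\theta)-\theta\cos\varphi|\leq\theta^2/2\,,
\end{align}
and $g$ is convex if $\gamma_0\leq\varphi$. Define
\begin{align*}
 K_i(x)=\sum_ja_{ij}g(x_i-x_j)\,,\qquad T(x)=x-K(x)/D\,.
\end{align*}
Thus $K(x)=H(x)$ if $\|\nabla x\|\leq\gamma_0$. The map $T$ preserves the
pointwise order and commutes with adding constants, so it is
nonexpansive for $\|\cdot\|_\infty$. The standard maximum principle
turns the margin into a gradient estimate.

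\begin{lemma}[Margin and gradient]\label{lem:margin}
Let $\G$ be finite and $0<\gamma\leq\gamma_0$.
\begin{enumerate}
\item[(i)] If $\osc K(x)<\delta_\G(\gamma)$, then
$\|\nabla x\|\leq\gamma$.
\item[(ii)] If $\delta>\delta_\G(\gamma)$, there is $x$ with
$\|\nabla x\|=\gamma$ and $\|H(x)\|_\infty\leq\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_n$ be the orthogonal projection onto $\one^\perp$. We have
$K(x)-K(y)=M(x-y)$, where $M$ has zero row sums and
$-M_{ij}\in[ma_{ij},a_{ij}]$ for $i\neq j$. If $Mv=c\one$, evaluating at
a maximum and at a minimum of $v$ gives $c=0$, and then $v$ is constant
by connectedness. These matrices form a compact set, so
$\Psi=\Pi_nK\colon\one^\perp\to\one^\perp$ is bi-Lipschitz. Its image is
closed, and open by invariance of domain. Hence $\Psi$ is a
homeomorphism, and $\Gamma(0,\gamma)$ contains a synchronous state if and
only if $\|\nabla\Psi^{-1}(\Pi_n\omega)\|\leq\gamma$. Taking
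$\omega=K(x)$ gives (i).

For (ii), choose $\omega$ with $\osc\omega\leq\delta$ for which the cell
contains no synchronous state. As $\Psi(0)=0$, some
$x=\Psi^{-1}(t\Pi_n\omega)$ with $t\in(0,1)$ has $\|\nabla x\|=\gamma$.
Then $\osc H(x)\leq\delta$. Moreover $H_i(x)$ is nonnegative at a maximum
of $x$ and nonpositive at a minimum, so $\|H(x)\|_\infty\leq\delta$.
\end{proof}

The margin also controls transients. Along $\dot x=\omega-K(x)$, the
velocity solves a consensus equation with weights in $[ma_{ij},a_{ij}]$,
so $\osc\dot x$ is nonincreasing and decays exponentially~\cite{Mor04}.
If $x(0)=0$, then $\osc K(x(t))\leq2\osc\omega$. By
Lemma~\ref{lem:margin}(i), when $2\osc\omega<\delta_\G(\gamma)$, the
solution of Eq.~\eqref{eq:ks} started in phase stays in
$\Gamma(0,\gamma)$ and synchronizes.

\section{Local limits and harmonic functions}\label{sec:limits}
We collect here the notions needed below, and refer to~\cite{LP16} for
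background on random walks.

{\bf Local limits.}
Rooted graphs $(\G_k,o_k)$ \emph{converge} to $(\G,o)$ if there are
$r_k\to\infty$ and root-preserving isomorphisms
$B(o,r_k)\to B(o_k,r_k)$ under which each edge weight converges. If all
$\G_k\in\F$, we call $\G$ a \emph{limit of $\F$}. Limits may be finite,
and any vertex of a limit can serve as its root. By a diagonal argument,
every sequence of rooted graphs has a convergent subsequence. Functions
on $\G_k$ with bounded gradients and bounded root values then converge
pointwise along a further subsequence, and $L$, $H$, and $K$ pass to the
limit.

{\bf Harmonic functions.}
A function $f$ is \emph{harmonic} if $Lf=0$. We use the symmetric
stochastic matrix $P=I-L/(2D)$. Since $P$ is the average of $I$ and a
stochastic matrix, $\|P^{t+1}-P^t\|_{\infty\to\infty}$ is at most the
$\ell_1$ distance between the binomial laws ${\rm Bin}(t+1,\frac12)$ and
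${\rm Bin}(t,\frac12)$. Hence, uniformly over graphs,
\begin{align}\label{eq:lazy}
 \|LP^t\|_{\infty\to\infty}\to0\qquad(t\to\infty)\,.
\end{align}

{\bf Recurrence.}
Let $\capa_r(\G,o)$ be the minimum of $\eta^\top L\eta$ over functions
with $0\leq\eta\leq1$, equal to $1$ on $B(o,1)$ and to $0$ outside
$B(o,r)$. It is nonincreasing in $r$ and continuous under local
convergence. The graph $\G$ is \emph{recurrent} if and only if
$\capa_r(\G,o)\to0$. By compactness, all limits of $\F$ are recurrent if
and only if
\begin{align}\label{eq:ur}
 \lim_{r\to\infty}\ \sup_{\G\in\F,\,o}\capa_r(\G,o)=0\,.
\end{align}
We then call $\F$ \emph{uniformly recurrent}. This holds, for instance,
if $|B(o,r)|\leq Cr^2$ throughout $\F$.

\section{Obstructions to uniform locking}\label{sec:obs}
In the lemmas of this section, $0<\gamma\leq\gamma_0$. We first transfer
the gradient estimate to limits, by a discounting argument of the kind
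used for ergodic Hamilton-Jacobi equations.

\begin{lemma}[Bounded states on limits]\label{lem:transfer}
If $b$ is a bounded function on a limit of $\F$ and
$4\|K(b)\|_\infty<\delta_\F(\gamma)$, then $\|\nabla b\|\leq\gamma$.
\end{lemma}

\begin{proof}
On any graph, for $\eps>0$ and bounded $w$, the equation
\begin{align}\label{eq:disc}
 \eps z+K(z)=w
\end{align}
reads $z=(DT(z)+w)/(D+\eps)$. By the contraction principle it has a
unique bounded solution, and $\eps\|z\|_\infty\leq\|w\|_\infty$.

Let $(\G_k,o_k)$ converge to the given limit. Choose $\eps$ so that
$w=\eps b+K(b)$ satisfies $4\|w\|_\infty<\delta_\F(\gamma)$. Copy $w$
onto $B(o_k,r_k)$, extend it by zero, and let $z^k$ solve
Eq.~\eqref{eq:disc} on $\G_k$. Then $\osc K(z^k)\leq4\|w\|_\infty$, so
$\|\nabla z^k\|\leq\gamma$ by Lemma~\ref{lem:margin}(i). A subsequence of
$z^k$ converges to a bounded solution of Eq.~\eqref{eq:disc} on the
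limit. By uniqueness, that solution is $b$.
\end{proof}

\begin{lemma}[Bounded harmonic functions]\label{lem:harm}
If $\delta_\F(\gamma)>0$, then every harmonic function $f$ on a limit of
$\F$ with $\|f\|_\infty\leq1$ satisfies
$\|\nabla f\|\leq4\sqrt{\gamma/\cos\varphi}$.
\end{lemma}

\begin{proof}
Let $\kappa=2/\cos\varphi$ and $\eps=\|\nabla f\|/(4\kappa)$, so that
$\kappa\eps\leq1/2$. Define
\begin{align*}
 x^\pm=\eps f\pm\kappa\eps^2(1-f^2)\,,\qquad
 Q_i=\sum_ja_{ij}(f_i-f_j)^2\,.
\end{align*}
Harmonicity gives $L(1-f^2)=Q$. Also
$|x^\pm_i-x^\pm_j|\leq2\eps|f_i-f_j|$. By Eq.~\eqref{eq:g},
\begin{align*}
 \pm K(x^\pm)\geq(\kappa\cos\varphi-2)\,\eps^2Q=0\,.
\end{align*}
Hence $x^-\leq T(x^-)\leq T(x^+)\leq x^+$. The iterates $T^k(x^-)$
increase to a function $x$ with $K(x)=0$ and
$\|x-\eps f\|_\infty\leq\kappa\eps^2$. Lemma~\ref{lem:transfer} yields
\begin{align*}
 \gamma\geq\|\nabla x\|\geq\eps\|\nabla f\|-2\kappa\eps^2
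 =\frac{\cos\varphi}{16}\,\|\nabla f\|^2\,,
\end{align*}
as claimed.
\end{proof}

The next lemma adapts the entropy method for the Liouville
property~\cite{KV83,BC12}. Its use on local limits to exclude expansion
is due to Salez~\cite{Sal22}.

\begin{lemma}[Slow modes near every vertex]\label{lem:slow}
If $\delta_\F(\gamma)>0$, there is $r$ such that every ball $B(o,r)$ of
every $\G\in\F$ supports a function $\eta\neq0$ with
\begin{align}\label{eq:slow}
 \eta^\top L\eta\leq9D^2\sqrt{\gamma/\cos\varphi}\;\|\eta\|_2^2\,.
\end{align}
\end{lemma}

\begin{proof}
Let $\eps_t$ be the supremum of $\|\nabla P^tf\|$ over $\G\in\F$ and
$\|f\|_\infty\leq1$. Equivalently, $\eps_t$ is the supremum of the
$\ell_1$ distances between rows of $P^t$ at adjacent vertices. Root
nearly extremal functions $P^tf$ at their steepest edge and let
$t\to\infty$. By Eq.~\eqref{eq:lazy}, their subsequential limits are
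harmonic. Lemma~\ref{lem:harm} therefore gives
$\limsup_t\eps_t\leq4\sqrt{\gamma/\cos\varphi}$.

Let $E(q)=-\sum_kq_k\log q_k$, and let $E_t$ be the supremum of $E$ over
all rows of $P^t$ and all $\G\in\F$. If $q^j$ is row $j$ of $P^t$, then
$q=\sum_jP_{ij}q^j$ is row $i$ of $P^{t+1}$. Using $\log s\leq s-1$ and
$P_{ij}q^j_k\leq q_k$,
\begin{align*}
 E(q)-\sum_jP_{ij}E(q^j)&=\sum_{j,k}P_{ij}q^j_k\log\frac{q^j_k}{q_k}\\
 &\leq\sum_{j\colon P_{ij}>0}\ \sum_k(q^j_k-q_k)_+\,.
\end{align*}
There are at most $2D$ indices $j$, and each inner sum equals
$\frac12\|q^j-q\|_1\leq\eps_t$. Thus $E_{t+1}\leq E_t+2D\eps_t$, and we
can fix $r$ with $E_r/r\leq9D\sqrt{\gamma/\cos\varphi}$.

Let $\rho$ and $\eta$ be the Perron eigenvalue and eigenvector of the
principal submatrix of $P$ on $B(o,r)$. A walk of $r$ steps from $o$
stays in this ball, so row $o$ of $P^r$ has squared $\ell_2$ norm at most
$\rho^{2r}$. By Jensen's inequality, that squared norm is at least
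$e^{-E_r}$. Extending $\eta$ by zero, we obtain
$\eta^\top L\eta/\|\eta\|_2^2=2D(1-\rho)\leq DE_r/r$.
\end{proof}

A slow mode allows a ball of slow oscillators to set the frequency of
the whole network. The result is a graph analogue of the target waves of
Refs.~\cite{Sak88,BT05}.

\begin{lemma}[Target waves]\label{lem:target}
If $\F$ locks uniformly, there are $\delta>0$ and $r$, depending on
$\gamma$, with the following property. For every limit $\G$ of $\F$,
including the members of $\F$, and every vertex $o$, there is $y$ with
$y_o=0$, $\|\nabla y\|\leq\gamma$, $y\geq-\gamma r$, and
\begin{align}\label{eq:target}
 H_i(y)\geq\begin{cases}-\delta\,,&i\in B(o,r)\,,\\
 \phantom{-}\delta\,,&i\notin B(o,r)\,.\end{cases}
\end{align}
\end{lemma}

\begin{proof}
Fix $0<2\delta<\delta_\F(\gamma)$. Applying Lemma~\ref{lem:slow} at a
sufficiently small angle, we find $r$ such that every ball $B(o,r)$ of
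every $\G\in\F$ supports $\eta$ with $\|\eta\|_2=1$ and
$\eta^\top L\eta\leq\delta^2/(2D)$. Let $\omega$ be $0$ on this ball and
$2\delta$ elsewhere. There is $y$ with $y_o=0$, $\|\nabla y\|\leq\gamma$,
and $H(y)=\omega-c\one$. By Eq.~\eqref{eq:test} and the Cauchy-Schwarz
inequality,
\begin{align*}
 c=-\sum_i\eta_i^2H_i(y)&\leq\sum_{\{i,j\}}a_{ij}|\eta_i^2-\eta_j^2|\\
 &\leq\sqrt{2D\,\eta^\top L\eta}\leq\delta\,.
\end{align*}
This proves Eq.~\eqref{eq:target}. At a minimum of $y$ we have
$H_i(y)\leq0$, so the minimum lies in the ball and $y\geq-\gamma r$. All
these properties pass to limits.
\end{proof}

We can now state our first main result.

\begin{theorem}[Obstructions]\label{thm:obs}
Let $\F$ be a family and $\varphi\in[0,\pi/2)$.
\begin{enumerate}
\item[(a)] If $\F$ locks uniformly, then $\varphi>0$, all bounded harmonic
functions on limits of $\F$ are constant, and
\begin{align}\label{eq:subexp}
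 \lim_{R\to\infty}\frac1R\log\sup_{\G\in\F,\,o}|B(o,R)|=0\,.
\end{align}
\item[(b)] If $\lambda_2\geq\lambda>0$ throughout $\F$ and
$0<\gamma<\lambda^2\cos\varphi/(81D^4)$, then $\delta_\G(\gamma)\to0$ as
$n\to\infty$ in $\F$.
\end{enumerate}
In particular, uniform locking forces $\lambda_2\to0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
(a) The claim on harmonic functions follows from Lemma~\ref{lem:harm}
with $\gamma\to0$. Let $\sigma=\sin\varphi/m$. For
$0\leq\theta\leq\gamma_0$, we have
$h(\theta)+h(-\theta)\leq\theta^2\sin\varphi$ and
$-h(-\theta)\geq m\theta$. Hence
$h(\theta)\leq(1+\sigma\theta)|h(-\theta)|$, and
\begin{align*}
 e^{-\sigma\theta}h(\theta)+h(-\theta)\leq0\,.
\end{align*}
Take $\G\in\F$ and $y$ from Lemma~\ref{lem:target}. Grouping terms by
edges gives $\sum_ie^{-\sigma y_i}H_i(y)\leq0$. By
Eq.~\eqref{eq:target}, the ball $B(o,r)$ then carries at least half of
$\sum_ie^{-\sigma y_i}$. Since
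$-\gamma r\leq y_i\leq\gamma\dist(o,i)$,
\begin{align*}
 |B(o,R)|\leq2(D+1)^r\,e^{\sigma\gamma(r+R)}\qquad\text{for all }R\,.
\end{align*}
If $\varphi=0$, then $\sigma=0$ and this bounds the size of $\G$, a
contradiction. As $\gamma$ is arbitrary, Eq.~\eqref{eq:subexp} follows.

(b) As $\lambda\leq2D$, we have $\gamma<\cos\varphi\leq\pi/2-\varphi$, so
we may take $\gamma_0=\gamma$. If the claim fails, some subfamily $\F'$
of unbounded size has $\delta_{\F'}(\gamma)>0$. Apply
Lemma~\ref{lem:slow} to $\F'$. A large graph of $\F'$ contains two
disjoint, nonadjacent balls of radius $r$. Equation~\eqref{eq:slow} then
holds on a two-dimensional subspace, so
$\lambda_2\leq9D^2\sqrt{\gamma/\cos\varphi}<\lambda$, a contradiction.

The last assertion follows by applying (b) to subfamilies.
\end{proof}

On tree-like graphs, the failure is not confined to small angles.

\begin{proposition}[Tree-like graphs]\label{prop:tree}
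Let $\G$ be finite, unweighted, and $d$-regular with $d\geq4$. Suppose
that the vertices within distance $2R$ of some edge induce a tree, where
$R\geq1$. Then $\delta_\G(\gamma)\leq C(d,\varphi)/R$ for all
$\gamma<\pi/2-\varphi$.
\end{proposition}

\begin{proof}
Take $\gamma_0\in(\gamma,\pi/2-\varphi)$. Since
$h(\theta)=2\sin(\theta/2)\cos(\theta/2-\varphi)$, the ratio
$|h(\theta)/h(-\theta)|$ is nondecreasing on
$|\theta|\leq\pi/2-\varphi$, with final value $1+2\sin\varphi$. On that
interval, $|h(\theta)|$ is comparable to $|\theta|$, with constants
depending only on $\varphi$. Let $q=(1+2\sin\varphi)/(d-1)<1$. Starting
from $\theta_0=\pm\gamma_0$, we can therefore solve
\begin{align*}
 h(\theta_s)+(d-1)h(-\theta_{s+1})=0
\end{align*}
with $\theta_{s+1}$ between $0$ and $\theta_s$. We get
$|h(-\theta_{s+1})|\leq q|h(-\theta_s)|$, so $|\theta_s|\leq Cq^s$.

Give the ends of the edge the values $\pm\gamma_0/2$. On each side, with
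the matching sign of $\theta_0$, let a vertex at depth $s\geq1$ exceed
its parent by $\theta_s$. These values are bounded independently of $R$.
Multiply them by $\min\{1,2-s/R\}$ for $s\leq2R$ and extend by zero to
obtain $z$. Then $K_i(z)=0$ at depths below $R$. Every edge meeting any
other vertex has difference at most $C(q^R+1/R)$. Hence
$\osc K(z)\leq C'/R$, while $\|\nabla z\|\geq\gamma_0>\gamma$.
Lemma~\ref{lem:margin}(i) concludes.
\end{proof}

Non-complete graphs have $\lambda_2\leq d_{\max}$~\cite{Fie73}, hence
$\bar\gamma\leq\pi/2-\varphi$. Proposition~\ref{prop:tree} thus covers
every angle certified by Eq.~\eqref{eq:gbar}. Random $d$-regular graphs
asymptotically maximize $\lambda_2$ among large $d$-regular
graphs~\cite{Fri08}, and with high probability they contain tree
neighborhoods of depth proportional to $\log n$. For $d\geq4$, a suitable
frequency vector of spread $O(1/\log n)$ therefore leaves their certified
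zero winding cell without a synchronous state.

The hypothesis $d\geq4$, and some restriction on $\gamma$ in
Theorem~\ref{thm:obs}(b), are needed. For an unweighted cubic graph,
evaluate the state of Lemma~\ref{lem:margin}(ii) at the upper end of its
steepest edge. This gives $\delta_\G(\gamma)\geq h(\gamma)+2h(-\gamma)$,
which is positive if $\varphi>\pi/6$ and $\gamma$ is close to
$\pi/2-\varphi$.

\section{Characterization of uniform locking}\label{sec:char}
Lemma~\ref{lem:transfer} only sees bounded states, whereas solutions of
$H(x)=0$ on a limit might grow linearly. Comparison with target waves
excludes such growth.

\begin{lemma}[Sublinear growth]\label{lem:sublinear}
Suppose that $\F$ locks uniformly and
$0<\gamma\leq\gamma_0\leq\varphi$. There is $C_\gamma$ such that every
solution of $H(x)=0$ with $\|\nabla x\|\leq\gamma_0$ on a limit of $\F$
satisfies
\begin{align*}
 x_j-x_o\leq\gamma\dist(o,j)+C_\gamma\qquad\text{for all }o,j\,.
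\end{align*}
\end{lemma}

\begin{proof}
Fix $o$, normalize $x_o=0$, and take $\delta,r,y$ from
Lemma~\ref{lem:target}. For $0<2D\eps<\delta$, define the bounded
function $z=\eps^{-1}\tanh(\eps x)$. Since $|\tanh''|\leq1$ and
$\gamma_0<1$, Taylor's formula gives, for $j\sim i$,
\begin{align*}
 z_i-z_j\leq\alpha_i(x_i-x_j)+\eps\,,\quad
 \alpha_i=\tanh'(\eps x_i)\in(0,1]\,.
\end{align*}
The function $g$ is convex with $g(0)=0$, so
$g(\alpha_i\theta)\leq\alpha_ig(\theta)$. Together with
Eq.~\eqref{eq:g}, this gives
$K_i(z)\leq\alpha_iK_i(x)+D\eps=D\eps$.

As $y$ is bounded below, $z-y-\eps\dist(o,\cdot)$ attains its maximum at
some vertex $i$. For all $j\sim i$ we have $z_i-z_j\geq y_i-y_j-\eps$,
hence
\begin{align*}
 H_i(y)=K_i(y)\leq K_i(z)+D\eps\leq2D\eps<\delta\,.
\end{align*}
By Eq.~\eqref{eq:target}, $i\in B(o,r)$, so the maximum is at most
$|x_i|+\gamma r\leq2\gamma_0r$. Letting $\eps\to0$ gives
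$x_j\leq y_j+2\gamma_0r$ for all $j$. The claim follows with
$C_\gamma=2\gamma_0r$.
\end{proof}

\begin{theorem}[Liouville criterion]\label{thm:char}
Let $\F$ be a family, let $\varphi\in(0,\pi/2)$, and fix any
$0<\gamma_0<\min\{\varphi,\pi/2-\varphi\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\F$ locks uniformly.
\item[(ii)] On every limit of $\F$, every real function $x$ with
$\|\nabla x\|\leq\gamma_0$ and
\begin{align}\label{eq:liouville}
 \sum_ja_{ij}\left[\sin(x_i-x_j-\varphi)+\sin\varphi\right]=0
 \quad\forall i
\end{align}
is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (i) fails. Then $\delta_\F(\gamma)=0$ for some
$\gamma\in(0,\gamma_0]$. Lemma~\ref{lem:margin}(ii) provides
$\G_k\in\F$ and $x^k$ with $\|\nabla x^k\|=\gamma$ and
$\|H(x^k)\|_\infty\to0$. Root $\G_k$ at an end of a steepest edge, and
subtract the root value from $x^k$. A subsequential limit solves
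Eq.~\eqref{eq:liouville} with $\|\nabla x\|=\gamma$, so (ii) fails.

Suppose that (i) holds, and let $x$ be as in (ii). Given
$\gamma'\in(0,\gamma_0]$, choose $0<\gamma\leq\gamma'$ with
$4D\gamma<\delta_\F(\gamma')$. Define
\begin{align*}
 \ell_i=\inf_j\,\{x_j+\gamma\dist(i,j)\}\,.
\end{align*}
Lemma~\ref{lem:sublinear} gives $x-C_\gamma\leq\ell\leq x$, and
$\|\nabla\ell\|\leq\gamma$ by construction. Thus $b=x-\ell$ is bounded,
and
\begin{align*}
 \|K(b)\|_\infty=\|K(b)-K(x)\|_\infty\leq D\gamma\,.
\end{align*}
By Lemma~\ref{lem:transfer}, $\|\nabla b\|\leq\gamma'$, so
$\|\nabla x\|\leq2\gamma'$. As $\gamma'$ is arbitrary, $x$ is constant.
\end{proof}

Unlike the tests of Refs.~\cite{DB12,JB19,Bac26}, condition (ii) involves
neither the natural frequencies nor the size of the network. Uniform
locking thus depends only on the set of local limits. The price is that
Theorem~\ref{thm:char} gives no numerical value for the margin.

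\section{Planar graphs and Cayley graphs}\label{sec:appl}
We now give two sufficient conditions, each of which meets
Theorem~\ref{thm:obs} on a natural class of graphs. The first is a
Caccioppoli-type estimate. It draws on the even part of the coupling,
which is the term that limits the angle in Eq.~\eqref{eq:gbar}.

\begin{proposition}[Capacity bound]\label{prop:cap}
Let $\varphi\in(0,\pi/2)$, $0<\gamma<\pi/2-\varphi$, and $r\geq1$. Every
finite graph satisfies
\begin{align*}
 \delta_\G(\gamma)\geq\sin\varphi\;\min_o
 \frac{2(1-\cos\gamma)-\cot^2\!\varphi\,\capa_r(\G,o)}{|B(o,r)|}\,.
\end{align*}
Consequently, uniformly recurrent families lock uniformly.
\end{proposition}

\begin{proof}
Let $\delta>\delta_\G(\gamma)$ and take $x$ from
Lemma~\ref{lem:margin}(ii), with $\gamma_0=\gamma$. Let $o$ be an end of
a steepest edge, and let $\eta$ realize $\capa_r(\G,o)$. On that edge,
the bracket in Eq.~\eqref{eq:test} equals $2\sin\varphi(1-\cos\gamma)$.
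On any other edge, put $X=(\eta_i+\eta_j)\sin\theta_{ij}$. Since
$1-\cos\theta\geq\frac12\sin^2\theta$, the bracket is at least
\begin{align*}
 \cos\varphi\,(\eta_i-\eta_j)X+\frac{\sin\varphi}{4}X^2
 \geq-\frac{\cos^2\varphi}{\sin\varphi}(\eta_i-\eta_j)^2\,.
\end{align*}
The left side of Eq.~\eqref{eq:test} is at most $\delta|B(o,r)|$, which
gives the bound. The last claim follows from Eq.~\eqref{eq:ur} and
$|B(o,r)|\leq(D+1)^r$.
\end{proof}

Call an infinite graph \emph{Gaussian} if there are $c,C>0$ such that
$|B(i,2R)|\leq C|B(i,R)|$ for all $i,R$ and, for $t\geq1$ and
$s=\dist(i,j)\leq t$,
\begin{align}\label{eq:gauss}
 \frac{c\,e^{-Cs^2/t}}{|B(i,\sqrt t)|}\leq(P^t)_{ij}
 \leq\frac{C\,e^{-cs^2/t}}{|B(i,\sqrt t)|}\,.
\end{align}
By Delmotte's theorem~\cite{Del99}, this is equivalent to volume doubling
together with the scale-invariant Poincar\'e inequality. Cayley graphs
of infinite, finitely generated, virtually nilpotent groups are
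Gaussian~\cite{HS93}.

\begin{proposition}[Gaussian limits]\label{prop:gauss}
If $\varphi\in(0,\pi/2)$ and each infinite limit of $\F$ is recurrent or
Gaussian, then $\F$ locks uniformly.
\end{proposition}

The proof, given in the Appendix, verifies condition (ii) of
Theorem~\ref{thm:char}.

\begin{theorem}[Explicit criteria]\label{thm:explicit}
Let $\varphi\in[0,\pi/2)$.
\begin{enumerate}
\item[(a)] A family of unweighted planar graphs locks uniformly if and
only if $\varphi>0$ and the family is uniformly recurrent.
\item[(b)] Let $\Lambda\subset{\rm GL}_N(\mathbb{C})$ be an infinite group
with a fixed finite symmetric generating set. Let
$\Lambda_1\supset\Lambda_2\supset\cdots$ be normal subgroups of finite
index with trivial intersection. The Cayley graphs of the quotients
$\Lambda/\Lambda_k$ lock uniformly if and only if $\varphi>0$ and
$\Lambda$ is virtually nilpotent.
\end{enumerate}
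\end{theorem}

\begin{proof}
In both cases, $\varphi>0$ is necessary by Theorem~\ref{thm:obs}.

(a) Sufficiency is Proposition~\ref{prop:cap}. If the family is not
uniformly recurrent, it has a transient limit, which is planar. Benjamini
and Schramm~\cite{BS96} proved that every transient planar graph of
bounded degree carries a nonconstant bounded harmonic function.
Theorem~\ref{thm:obs}(a) then excludes uniform locking.

(b) The only infinite limit is the Cayley graph of $\Lambda$. If
$\Lambda$ is virtually nilpotent, Proposition~\ref{prop:gauss} applies.
Otherwise $\Lambda$ has exponential growth, by the theorems of Tits,
Milnor, and Wolf~\cite{Tit72,Mil68,Wol68}, and Eq.~\eqref{eq:subexp}
fails.
\end{proof}

A single added edge can change the outcome. Let $\varphi\in(0,\pi/2)$.
The tori $(\mathbb{Z}/N\mathbb{Z})^3$ lock uniformly, by
Proposition~\ref{prop:gauss}. Add to each torus one edge between two
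vertices at maximal distance. One limit now consists of two copies of
$\mathbb{Z}^3$ joined by an edge. The probability that a random walk
eventually stays in the first copy is a nonconstant bounded harmonic
function, so uniform locking is lost. In dimension two, the same
shortcut leaves the volume growth quadratic, and uniform locking
survives.

\section{Conclusion}
On large sparse networks, the semicontraction certificate and the robust
existence of a cohesive synchronous state make opposite demands. The
former benefits from a spectral gap and from small frustration. Uniform
locking rules out a spectral gap and cannot occur without frustration.
It is governed by a Liouville property of the local limits.

Our results concern worst-case frequencies and the zero winding cell.
They do not exclude locking for typical frequencies, or in other cells,
on the families that fail the criterion. We also do not know whether
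condition (ii) of Theorem~\ref{thm:char} depends on
$\varphi\in(0,\pi/2)$ in general, or whether it is equivalent to the
constancy of all positive harmonic functions on limits.

\appendix[Proof of Proposition~\ref{prop:gauss}]
Let $\beta=\tan\varphi$. Comparing second-order Taylor expansions, we can
choose $\gamma_0$ in Theorem~\ref{thm:char} so small that
\begin{align*}
 \frac{e^{\beta\theta/2}-1}{\beta/2}\leq\frac{h(\theta)}{\cos\varphi}
 \leq\frac{e^{2\beta\theta}-1}{2\beta}\,,\qquad|\theta|\leq\gamma_0\,.
\end{align*}
These inequalities replace the Cole-Hopf transformation of the continuum
theory. Let $H(x)=0$ and $\|\nabla x\|\leq\gamma_0$ on a limit, and put
$u=e^{-\beta x/2}$. Then
\begin{align}\label{eq:sandwich}
 Pu\leq u\,,\qquad P(u^4)\geq u^4\,.
\end{align}
On a finite or recurrent graph, the first inequality and $u>0$ imply that
$u$ is constant~\cite{LP16}. On a Gaussian graph we combine both, in the
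spirit of Moser's proof of the Harnack inequality~\cite{Mos61}.

Fix $o$, and let $\mu=\inf u$ and $v=u-\mu$. For integers $R\geq2$, let
$A(R)$ be the average of $v$ over $B(o,R)$, and let $U(R)$ be the maximum
of $u$ there. If $R\geq\dist(o,i)$, then doubling and the lower bound in
Eq.~\eqref{eq:gauss} give
\begin{align*}
 v_i\geq(P^{R^2}v)_i\geq c'A(R)\,,
\end{align*}
with $c'>0$ independent of $i$ and $R$. As $\inf v=0$, the function $A$
is bounded and $A(R)\to0$. By doubling, there are $M_0$ and $\nu$ with
$U(R)\leq\mu+A(R)|B(o,R)|\leq M_0R^\nu$.

For $i\in B(o,R)$, Eq.~\eqref{eq:sandwich} gives
\begin{align*}
 u_i^4\leq\big(P^{R^2}u^4\big)_i\leq\mu^4+4\big(P^{R^2}(u^3v)\big)_i\,.
\end{align*}
Split the last sum over $B(o,2R)$ and the annuli
$B(o,2^kR)\setminus B(o,2^{k-1}R)$, $k\geq2$. The $k$th annulus is at
distance at least $2^{k-2}R$ from $i$. Doubling and the upper bound in
Eq.~\eqref{eq:gauss} yield
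\begin{align}\label{eq:iter}
 U(R)^4\leq\mu^4+\sum_{k\geq1}c_k\,U(2^kR)^3A(2^kR)\,,
\end{align}
where $c_k=C_1^ke^{-c''4^k}$, for constants $C_1,c''>0$ independent of
$R$.

Suppose that $U(R)\leq MR^s$ for all $R\geq2$, with $0\leq s\leq\nu$.
Using $\mu^4\leq\mu\,U(R)^3$, Eq.~\eqref{eq:iter} gives
$U(R)^4\leq C_2M^3R^{3s}$, where
\begin{align*}
 C_2=\mu+\sup A\,\sum_{k\geq1}c_k2^{3k\nu}<\infty\,.
\end{align*}
We may thus replace $(M,s)$ by $(C_2^{1/4}M^{3/4},3s/4)$. Iterating from
$(M_0,\nu)$ gives $U\leq C_2$. Letting $R\to\infty$ in
Eq.~\eqref{eq:iter} then gives $\sup u\leq\mu$. Hence $u$ and $x$ are
constant, and Theorem~\ref{thm:char} applies.\hfill$\square$

\end{document}
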